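# The Number of Parallel Differentiators Needed for Global Convergence of Fictitious Play in the Shapley and Jordan Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shamma and Arslan showed that one approximate differentiator makes the Nash equilibrium of the Shapley and Jordan games locally stable under smoothed fictitious play, and they asked when such convergence is global. We study players who share a parallel bank of $k$ differentiators, with arbitrary nonnegative gains and positive bandwidths that may be tuned to the smoothing level $\tau$. We prove that every such bank leaves a periodic orbit unless $k\ge\log_{33}(1/\tau)-O(1)$ in the Shapley game, or $k\ge\log_{19}(1/\tau)-O(1)$ in the Jordan game. Conversely, $\log_2(1/\tau)+O(1)$ differentiators give global asymptotic stability. Thus local convergence takes one differentiator and global convergence takes $\Theta(\log(1/\tau))$. The same growth holds in an $8\times8$ game when the players tune their banks separately. In a game with a circle of actions, it holds for the order of arbitrary stable scalar linear forecasters.**

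## I. Overview

In fictitious play (FP), each player responds optimally to the empirical frequencies of its opponents' actions. The process cycles in the games of Shapley [14] and Jordan [10], and Hart and Mas-Colell [8] showed that the failure extends to all smooth uncoupled dynamics without auxiliary states. Shamma and Arslan [13] got around this obstacle with *derivative action*, in which a player responds to the empirical frequency plus a multiple of its derivative.

With exact derivatives and unity gain, their rule converges from every initial condition in both games. For the implementable version, which uses an approximate differentiator, they proved local stability and left global convergence open. This paper determines, up to a constant factor, how many differentiators it takes to close that gap.

Let $\tau>0$ be the weight of the entropy term that smooths the best response, so that the original game is recovered as $\tau\to0$. We prove the following.

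1) In the Shapley and Jordan games with small $\tau$, the rule of [13] fails from a set of initial conditions of positive measure, whatever its gain and bandwidth (Proposition 3.1).

2) If the players share a parallel bank of differentiators with nonnegative gains, then $\Theta(\log(1/\tau))$ differentiators are necessary and sufficient for global convergence. Doubled versions of the games give the same bound when the two players use different banks (Theorem 2.1).

3) In a game with a circle of actions, the least order of stable scalar linear forecasters that give global convergence is again $\Theta(\log(1/\tau))$ (Theorem 5.1).

The main contribution is the lower bound in 2). Its mechanism is that a differentiator can suppress a cycle only at frequencies below its bandwidth. Near that bandwidth it behaves like a faster and weaker copy of FP and creates a cycle of its own. To remove the new cycle, the faster differentiators must carry a fixed fraction of its gain. This repeats until the amplitudes fall to order $\tau$, where the smoothing takes over.

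Earlier limits on higher order learning come from the linearization. Toonsi and Shamma [15], [16] showed that every regular completely mixed equilibrium is locally stabilized by some higher order uncoupled rule, but that no single payoff-based rule in their classes serves all games. Abdelraouf, Gupta, and Shamma [1] showed that a positive real eigenvalue defeats every stable payoff filter for replicator dynamics. In 2), by contrast, the rule is tuned to the game and the linearization can be stable. Global results for anticipatory learning are available for contractive and potential games [6], [9], which do not include the games studied here. We know of no earlier lower bound on the order needed for global convergence when local convergence is available.

Leslie and Collins [11] obtained convergence in the Shapley and Jordan games by giving the players different time scales. This is our reason for including the doubled games. The cycles of ordinary and weighted FP are analyzed in [7] and [2].

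Several of our tools are classical. We locate oscillations through the response to a square wave, following Tsypkin [17]. The convergent bank is a geometric ladder of lag sections, in the spirit of Bode [4], and its analysis uses integral quadratic constraints [12]. The new work lies in making the oscillation argument uniform over all banks.

Section II defines the games and states the main theorem. Sections III and IV prove the lower and upper bounds. Section V treats general linear forecasters, and Section VI concludes.

**Notation**

— Actions are indexed by $\mathbb Z_m$. The simplex $\Delta(m)$ has vertices $\mathbf v_l$ and center $q^*$.

— $P$ is the cyclic shift, $P\mathbf v_l=\mathbf v_{l+1}$.

— $\sigma$ is the soft-max function, $\sigma(y)_l=e^{y_l}/\sum_{l'}e^{y_{l'}}$.

— $\mathrm i=\sqrt{-1}$, and $|\cdot|$ is the Euclidean norm.

— $c$, $C$, and their subscripted versions are positive absolute constants. In particular, they do not depend on $\tau$, $k$, the gains, or the bandwidths. Unsubscripted constants may change from line to line.

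## II. Setup and Main Result

### A. Ring Games

A *ring* has $n$ nodes with $m$ actions each. Node $i\ge2$ earns 1 for copying node $i-1$, and node 1 earns 1 for playing one above node $n$. All other rewards are 0. As in [13], each utility also includes $\tau$ times the entropy of the player's own strategy. If $z_i$ is the forecast of node $i$ made by its successor, the best responses are

$$p_1=P\sigma(z_n/\tau),\qquad p_{i+1}=\sigma(z_i/\tau)\quad(1\le i<n).\tag{1}$$

We consider four rings. The constants $B$ and $R$ will appear in the main theorem.

| Game | $m$ | $n$ | $B$ | $R$ |
|---|---|---|---|---|
| Jordan | 2 | 3 | 19 | 2 |
| Shapley | 3 | 2 | 33 | 2 |
| Doubled Jordan | 2 | 6 | 19 | 3/2 |
| Doubled Shapley | 3 | 4 | 33 | 3/2 |

In the first two games each node is a player. After a relabeling of actions, these are the standard examples in [13].

In the doubled games one player controls the odd nodes, the other controls the even nodes, and each receives the sum of its nodes' rewards. These are $8\times8$ and $9\times9$ matrix games. Their smoothed best responses are product distributions with marginals (1). Our forecasts are stable linear filters, which commute with taking marginals, so it suffices to study the marginals.

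Let $x$ and $\tilde z$ collect the deviations $p_i-q^*$ and $z_i-q^*$. On the space of such deviations, define

$$Sy=(Py_n,y_1,\dots,y_{n-1}),\qquad \Phi(y)=\tau\sum_i\log\sum_l e^{y_{il}/\tau}.$$

Then (1) reads $x=\nabla\Phi(S\tilde z)$. The map $S$ is orthogonal. Its eigenvalues closest to 1 are $e^{\pm\mathrm i\alpha}$, where $\alpha=2\pi/(mn)$.

The function $\Phi$ is convex and $S$-invariant. Its gradient is $1/\tau$-Lipschitz and vanishes at 0. Therefore

$$\langle x,(I-S)\tilde z\rangle\le\Phi(\tilde z)-\Phi(S\tilde z)=0,\qquad \tau|x|^2\le\langle x,S\tilde z\rangle.\tag{2}$$

At a Nash equilibrium $\tilde z=x$, and the first inequality gives $Sx=x$. Hence uniform play is the unique equilibrium.

### B. Banks of Differentiators

A *bank of size $k$* turns a strategy $p(t)$ into a forecast $z(t)$ through

$$\dot q=p-q,\qquad \dot r_j=\lambda_j(q-r_j),\qquad z=q+\sum_{j=1}^k\gamma_j\dot r_j,\tag{3}$$

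where $\gamma_j\ge0$, $\lambda_j>0$, and $q,r_j\in\Delta(m)$. The transfer function from $p$ to $z$ is

$$H(s)=\frac1{s+1}\Big(1+\sum_{j=1}^k\frac{\gamma_j\lambda_js}{s+\lambda_j}\Big).$$

Size 0 is continuous-time FP, and size 1 is the approximate derivative action FP of [13].

*Throughout Sections II–IV, the players of the Shapley and Jordan games share one bank, while the two players of a doubled game may use different banks.* In every case, each bank serves at least $\nu=6/m$ nodes.

### C. Local and Global Convergence

With one shared differentiator, the eigenvalues of the linearization are the roots of

$$(s+1)(s+\lambda)=\frac{\mu}{m\tau}\big((1+\gamma\lambda)s+\lambda\big),\tag{4}$$

as $\mu$ ranges over the eigenvalues of $S$. Take $\gamma=m\tau$ and let $\lambda\to\infty$. One root is $\lambda(\mu-1)+O(1)$. The other tends to $(\mu/\gamma-1)/(1-\mu)$, whose real part is $-(1+1/\gamma)/2$. Thus one differentiator gives local stability for every $\tau$, in agreement with [13, Theorem 3.6].

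*Theorem 2.1:* In each of the four games, the following hold for every $k\ge0$.

1) If $0<\tau\le cB^{-k}$, then for every choice of banks of size $k$, the system (1), (3) has a nonconstant periodic solution. Along it, the time average of each $|z_i-q^*|$ is at least $cB^{-k}$.

2) There is a bank of size $k$, independent of $\tau$, whose use at all nodes makes the equilibrium globally asymptotically stable whenever $\tau\ge CR^{-k}$. With this bank, every solution satisfies, for every $\tau>0$,
$$\limsup_{t\to\infty}\frac1t\int_0^t|\tilde z|\le CR^{-k}.$$

Consequently, for $0<\tau\le1$, the least size $k^*(\tau)$ at which all solutions can be made to converge satisfies

$$\log_B(1/\tau)-C\ \le\ k^*(\tau)\ \le\ \log_R(1/\tau)+C.$$

## III. Periodic Orbits

We look for a wave in which each node plays the actions $0,1,\dots,m-1$ in turn, each for about $T$ time units. Every node follows its predecessor with some delay, and the wave closes up when the delays add to $T$.

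### A. Periodic Response of a Bank

Measure time by $\theta=t/T$. A *profile* is a measurable map $u:\mathbb R\to\Delta(m)$ with $u(\theta+1)=Pu(\theta)$. It has period $m$ and mean $q^*$. The *square wave* is the profile $u^\circ(\theta)=\mathbf v_{\lfloor\theta\rfloor}$.

A profile is a *$(\delta,\eta)$-front at $\phi$* if

$$u_0(\theta)\le\eta\quad\text{whenever}\quad\theta\notin(\phi-\delta,\ \phi+1+\delta)+m\mathbb Z .$$

We always take $0<\delta\le1/4$. A $(\delta,0)$-front at 0 equals $\mathbf v_0$ on $[\delta,1-\delta]$ and lies on the edge $[\mathbf v_{-1},\mathbf v_0]$ for $|\theta|<\delta$. By moving the small probabilities to a permitted action, we see that every $(\delta,\eta)$-front is uniformly within $C\eta$ of a $(\delta,0)$-front at the same position.

In the new time unit, the bank has transfer function

$$H(s/T)=A(T)\int G_{T,b}(s)\,\rho_T(db),\qquad G_{a,b}(s)=\frac{(1+b)s}{(s+a)(s+b)}.$$

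Here

$$A(T)=T+\sum_j\gamma_j\frac{\lambda_jT}{1+\lambda_jT},$$

and the probability measure $\rho_T$ gives the points $b=0$ and $b=\lambda_jT$ masses proportional to the corresponding terms of this sum. The *amplitude* $A(T)$ is increasing in $T$.

We regard transfer functions as operators on bounded $m$-periodic functions of mean zero. The operator $G_{0,b}$ is convolution over $[0,m)$ with

$$g_b(\theta)=(1+b)\frac{e^{-b\theta}-e^{-bm}}{1-e^{-bm}},\qquad g_0(\theta)=1-\theta/m.$$

These kernels are nonnegative, have mass at most $m+1$, and form an approximate identity as $b\to\infty$. Put $G_{0,\infty}=I$, and let

$$E_a=\frac a{s+a}=\frac a{1+a}G_{0,a}.$$

Then $G_{a,b}=G_{0,b}(I-E_a)$, which also defines $G_{a,\infty}$. In the supremum norm,

$$\|G_{a,b}\|\le C,\qquad\|G_{a,b}-G_{0,b}\|\le Ca.\tag{5}$$

Fix $T_0>0$, to be chosen in Section III-C. Let $\mathcal X$ be the set of pairs $(a,\rho)$, where $a\in[0,T_0]$ and $\rho$ is a probability measure on $[0,\infty]$. With the weak topology on measures, $\mathcal X$ is compact. It contains the normalized banks of all sizes, which is the source of our uniform constants.

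For $(a,\rho)\in\mathcal X$ and a profile $u$, write

$$\mathcal Gu=\int G_{a,b}(u-q^*)\,\rho(db).$$

Let $y=\mathcal Gu^\circ$, and let $Y(\theta)$ be the segment $[y(\theta-),y(\theta+)]$. This is a single point unless $\theta$ is an integer. The jump of $y$ at 0 is $\rho\{\infty\}(\mathbf v_0-\mathbf v_{-1})$.

*Lemma 3.1:* Suppose $(a_N,\rho_N)\to(a,\rho)$ and $\theta_N\to\theta$. Let $v_N$ be $(\delta_N,0)$-fronts at 0 with $\delta_N\to0$. Then every limit point of $\mathcal G_Nv_N(\theta_N)$ lies in $Y(\theta)$.

*Proof:* Put $w_N=(I-E_{a_N})(v_N-q^*)$ and $w=(I-E_a)(u^\circ-q^*)$. Since $v_N\to u^\circ$ in $L^1$, the functions $E_{a_N}(v_N-q^*)$ converge uniformly to a continuous limit. Hence $w_N\to w$ in $L^1$. Moreover, for large $N$ the values of $w_N$ near $\theta$ are close to the segment $W=[w(\theta-),w(\theta+)]$.

Split the integral over $b$ at a large $b_0$ that is not an atom of $\rho$. On $[0,b_0]$ the kernels are uniformly bounded and continuous in $b$, so this part converges to the corresponding part of $y(\theta)$. For $b>b_0$, the approximate identity property places $G_{0,b}w_N(\theta_N)$ close to $W$, uniformly in $b$. Letting $b_0\to\infty$ shows that every limit point belongs to

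$$\int_{b<\infty}G_{0,b}w(\theta)\,\rho(db)+\rho\{\infty\}W=Y(\theta).\qquad\blacksquare$$

### B. The Delay of a Square Wave

For a profile $v$, define the lead of action 0 over action $-1$ by

$$\xi^v=(\mathcal Gv)_0-(\mathcal Gv)_{-1}.$$

We write $\xi$ when $v=u^\circ$, and $\xi_{a,b}$ when in addition $\rho$ is the point mass at $b$.

On $(0,1)$, the lead in the exponential average $E_b(u^\circ-q^*)$ is

$$f(b,\theta)=1-K(b)e^{-b\theta},\qquad K(b)=\begin{cases}\dfrac2{1+e^{-b}},&m=2,\\[2ex]\dfrac{2+e^{-b}}{1+e^{-b}+e^{-2b}},&m=3.\end{cases}$$

When $m=3$, the remaining coordinate of this average is $h(b,\theta)-1/3$, where

$$h(b,\theta)=\frac{e^{-b\theta}}{1+2\cosh b}.$$

For finite $b$ we also have

$$G_{a,b}=(1+b)\frac{E_b-E_a}{b-a},\tag{6}$$

with the quotient read as a derivative when $a=b$. In particular, $\xi_{0,0}(\theta)=\theta-(m-1)/m$.

*Lemma 3.2:* Let $(a,\rho)\in\mathcal X$.

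1) If $v$ is a $(\delta,0)$-front at 0, then $e^{a\theta}\xi^v(\theta)$ is continuous on $(\delta,1-\delta)$ and increases there at rate at least $\frac1m\int e^{-2b}\rho(db)$.

2) There is a *delay* $d=d(a,\rho)\in[0,1)$ such that $\xi<0$ on $(0,d)$ and $\xi>0$ on $(d,1)$. The delay is continuous on $\mathcal X$, and it is 0 if $\rho\{\infty\}=1$.

3) If coordinate $l$ is a largest coordinate of some point of $Y(\theta)$, then $\theta\in[l+d,\ l+d+1]+m\mathbb Z$.

*Proof:* For 1), it suffices by (5) to consider a point mass at $b$. Put $D_v=v_0-v_{-1}$. For finite $b$, on $(\delta,1-\delta)$,

$$(\xi^v)'+a\xi^v=(1+b)(1-E_bD_v).$$

We have $D_v\le1$ everywhere and $D_v=-1$ on $[-3/4,-1/4]+m\mathbb Z$. Thus, for $b>0$,

$$1-E_bD_v(\theta)\ge2e^{-b(\theta+1/4)}\frac{1-e^{-b/2}}{1-e^{-bm}}\ge\frac{e^{-2b}}m.$$

For $b=0$ the left side is 1. For $b=\infty$ we have $(\xi^v)'+a\xi^v=0$.

For 2), first note that $\xi_{a,\infty}(\theta)=K(a)e^{-a\theta}>0$, which settles the case $\rho\{\infty\}=1$. Otherwise $e^{a\theta}\xi$ is strictly increasing on $(0,1)$ by 1). The function

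$$f(b,1)=\frac{1-e^{-b}}{1+e^{-b}+\dots+e^{-(m-1)b}}$$

has positive derivative, so (6) gives $\xi(1-)>0$. This yields $d<1$. Continuity of $d$ follows from the strict signs on either side of $d$ and the continuity of $\xi(\theta)$ in $(a,\rho)$ for $0<\theta<1$.

For 3), symmetry lets us take $0\le\theta<1$. If coordinate 0 is largest, then $\xi(\theta+)\ge0$, because a jump at 0 can only increase the lead. Hence $\theta\ge d$. If coordinate $-1$ is largest, then either $\theta=0$ or $\xi(\theta)\le0$. Hence $\theta\le d$.

It remains to exclude the third coordinate when $m=3$. This coordinate is constant on $Y(\theta)$. A point mass at $b=\infty$ gives it the value $-h(a,\theta)<0$. Since $\partial_bh<0$ except at $b=\theta=0$, formula (6) shows that a point mass at finite $b$ also gives it a negative value, unless $a=b=\theta=0$. The coordinates sum to zero, so a negative coordinate is not largest. The only remaining case is $a=\theta=0$ and $\rho\{0\}=1$. There the third coordinate is 0 and the other two are $\pm1/3$. ∎

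### C. A Time Scale with Large Delay

We first choose $T_0$ so that

$$d(T_0,\rho)<\frac1{2n}\quad\text{for every }\rho.\tag{7}$$

The function $b\mapsto f(b,1/(2n))$ is less than 1, tends to 1, and has positive derivative for large $b$. For large $T_0$, all its difference quotients based at $T_0$ are therefore positive. By (6), and since $\xi_{a,\infty}>0$, we get $\xi(1/(2n))>0$. This proves (7).

The next lemma is the only step in which the size of the bank matters.

*Lemma 3.3:* For every bank of size $k$ there is $T\in(0,T_0]$ such that

$$A(T)\ge cB^{-k},\qquad d(T,\rho_T)\ge1/\nu+c_0.$$

*Proof:* Write $f(b)=f(b,1/\nu)$ and $X=e^{-b/\nu}$. Then

$$f=-\frac{(1-X)(X^2+X-1)}{1+X^3}\quad(m=2),\qquad f=-\frac{(1-X)(X^3+X-1)}{1+X^2+X^4}\quad(m=3).$$

Let $b^*$ correspond to $X=4/5$ when $m=2$ and to $X=5/6$ when $m=3$. Then $-f(b^*)$ equals $11/189>1/18$ or $89/2821>1/32$, respectively. In both cases,

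$$\vartheta:=\frac1{(B-1)|f(b^*)|}\in(6/B,\ 1).$$

The function $\xi_{0,b}(1/\nu)=(1+b)f(b)/b$ is continuous and negative on $[0,b^*]$, with value $-1/6$ at 0. It is therefore at most some $-c_1$ there. Also,

$$A(T)\int\xi_{0,b}(1/\nu)\,\rho_T(db)=-\frac T6+\sum_j\gamma_jf(\lambda_jT).\tag{8}$$

Let $\bar a\in(0,T_0]$ be a small constant, fixed below. Number the differentiators whose bandwidth exceeds $b^*/\bar a$ as $1,\dots,k'$, in order of nondecreasing bandwidth. Set

$$\Gamma_0=\bar a,\qquad\Gamma_j=\gamma_j+\dots+\gamma_{k'}\quad(1\le j\le k'),\qquad\Gamma_{k'+1}=0.$$

Let $l\ge0$ be the first index with $\Gamma_{l+1}\le\Gamma_l/B$. Then $\Gamma_l\ge\bar aB^{-k}$.

If $l=0$, take $T=\bar a$. Otherwise take $T=b^*/\lambda_l<\bar a$, and note that $\gamma_l\ge(1-1/B)\Gamma_l$. In both cases $A(T)\ge cB^{-k}$.

Call the differentiators $l+1,\dots,k'$ *fast*. All the others are *slow*, and they satisfy $\lambda_jT\le b^*$. Put

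$$\Sigma=\frac T6+\sum_{j\text{ slow}}\gamma_j|f(\lambda_jT)|.$$

We claim that $\Gamma_{l+1}\le\vartheta\Sigma$. If $l=0$, then $\Gamma_1\le T/B\le6\Sigma/B$. If $l\ge1$, then $(B-1)\Gamma_{l+1}\le\gamma_l\le\Sigma/|f(b^*)|$. This proves the claim.

Since $f\le1$, the right side of (8) is at most $-(1-\vartheta)\Sigma$. On the other hand,

$$A(T)\le\Sigma/c_1+\Gamma_{l+1}\le(1+1/c_1)\Sigma.$$

It follows that

$$\int\xi_{0,b}(1/\nu)\,\rho_T(db)\le-\frac{1-\vartheta}{1+1/c_1}=:-2c_2.$$

The constant $c_2$ does not depend on $\bar a$. By (5), we can fix $\bar a$ so small that $\xi(1/\nu)\le-c_2$ at $(T,\rho_T)$. The subset of $\mathcal X$ on which $\xi(1/\nu)\le-c_2$ is compact, and $d>1/\nu$ on it. Continuity of $d$ gives $c_0$. ∎

### D. Smoothed Fronts

A node maps the profile $u$ of its predecessor to the profile

$$Fu=\sigma(\Lambda\,\mathcal Gu),\qquad\Lambda=A(T)/\tau.$$

We show that every node transmits narrow fronts, and that a node with substantial delay sharpens them.

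*Lemma 3.4:* There are a constant $\delta_*>0$ and numbers $\delta(\varepsilon)\in(0,\varepsilon]$, for $0<\varepsilon\le1/4$, with the following properties. Given $\varepsilon$, let $\eta>0$ be sufficiently small, and then let $\Lambda$ be sufficiently large. Both thresholds are uniform over $\mathcal X$.

1) $F$ maps each $(\delta(\varepsilon),\eta)$-front at $\phi$ to an $(\varepsilon,\eta)$-front at $\phi+d$.

2) If $d\ge1/(2n)$, then $F$ maps each $(\delta_*,\eta)$-front to an $(\varepsilon,\eta)$-front at some position.

*Proof:* By time invariance, assume that the input front is at 0. We claim that there are $\delta(\varepsilon)$ and $\kappa>0$, uniform over $\mathcal X$, such that every $(\delta(\varepsilon),0)$-front $v$ at 0 satisfies

$$(\mathcal Gv)_0(\theta)\le\max_l(\mathcal Gv)_l(\theta)-\kappa\quad\text{for }\theta\notin(d-\varepsilon,\ d+1+\varepsilon)+m\mathbb Z.\tag{9}$$

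If not, take counterexamples with $\delta_N,\kappa_N\to0$. Pass to a subsequence along which $(a_N,\rho_N)$ and $\theta_N\in[0,m]$ converge. By Lemma 3.1 and the continuity of $d$, coordinate 0 is largest at a point of $Y(\theta)$ for some $\theta\notin[d,d+1]+m\mathbb Z$. This contradicts Lemma 3.2.

A $(\delta(\varepsilon),\eta)$-front $u$ is within $C\eta$ of such a $v$. By (5), for small $\eta$ it satisfies (9) with margin $\kappa/2$. At the indicated times we then have $(Fu)_0\le e^{-\Lambda\kappa/2}$, which is at most $\eta$ for large $\Lambda$. This proves 1).

For 2), restrict to the compact set on which $d\ge1/(2n)$. On this set $d$ is bounded away from 1. Also $\rho\{\infty\}\ne1$ throughout, so the rate in part 1) of Lemma 3.2 is bounded away from 0. Choose $\varepsilon_*\le1/8$ with $[d-3\varepsilon_*,d+3\varepsilon_*]\subset(0,1)$ on the whole set, and put $\delta_*=\delta(\varepsilon_*)$.

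Let $v$ be a $(\delta_*,0)$-front at 0. On $[d-1/2,d+1/2]$, inequality (9) for $\varepsilon_*$ and its cyclic shifts show that the following actions trail the maximum by a fixed margin:

- action 0, for $\theta\le d-\varepsilon_*$;
- action $-1$, for $\theta\ge d+\varepsilon_*$;
- the third action, if there is one, on the whole interval.

Thus $\xi^v$ changes sign on $[d-\varepsilon_*,d+\varepsilon_*]\subset(\delta_*,1-\delta_*)$. By Lemma 3.2, it has a single zero $d'$ there, and $|\xi^v(\theta)|\ge c|\theta-d'|$ on that interval. Hence, for any $\varepsilon$, inequality (9) holds with $d'$ in place of $d$ and a margin that depends only on $\varepsilon$. We finish as in 1). ∎

### E. Closing the Loop

*Proof of Theorem 2.1, part 1):* Let $d_i(T)$, $A_i(T)$, and $F_i$ be the delay, amplitude, and profile map of the bank that forecasts node $i$. Put $D(T)=\sum_id_i(T)$, which is continuous in $T$.

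*The range of periods.* Apply Lemma 3.3 to each bank in use, and let $T_-$ be the largest of the resulting times. Amplitudes increase with $T$, so $A_i(T)\ge cB^{-k}$ for all $i$ and all $T\ge T_-$. Each bank serves at least $\nu$ nodes, so $D(T_-)\ge1+c_0$.

By (7), there is a first $T_+\in(T_-,T_0)$ with $D(T_+)=1/2$. At every $T\in[T_-,T_+]$, some node has delay at least $1/(2n)$.

*The widths.* Define two sequences backward by

$$\varepsilon_n=\min\{\delta_*,\ c_0/4,\ 1/8\},\qquad\varepsilon_{i-1}=\delta(\varepsilon_i),$$

$$\varepsilon'_n=\varepsilon_0/4,\qquad\varepsilon'_{i-1}=\delta(\varepsilon'_i).$$

Fix $\eta\le\varepsilon_0/8$ small enough for Lemma 3.4 at all these widths. If the constant in the hypothesis $\tau\le cB^{-k}$ is small enough, then every $A_i(T)/\tau$ is large enough for the lemma as well.

Let $\mathcal K$ be the set of continuous $(\varepsilon_0,\eta)$-fronts at 0. It is nonempty, convex, and closed in the supremum norm. For $(T,u)\in[T_-,T_+]\times\mathcal K$, put

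$$w=F_n\cdots F_1u.$$

Applying part 1) of Lemma 3.4 at every node shows that $w$ is an $(\varepsilon_n,\eta)$-front at $D=D(T)$. It also shows that the input of every $F_i$ is a $(\delta_*,\eta)$-front.

Now apply part 2), with width $\varepsilon'_i$, at a node $i$ whose delay is at least $1/(2n)$, and apply part 1) at the later nodes. This shows that $w$ is also an $(\varepsilon_0/4,\eta)$-front at some $\phi$.

*The phase.* A $(\delta,\eta)$-front at $\phi$ has coordinate 0 at least $1-2\eta$ on $[\phi+\delta,\phi+1-\delta]$. Comparing the two descriptions of $w$, we may therefore shift $\phi$ by a multiple of $m$ so that $|\phi-D|\le\varepsilon_n+\varepsilon_0/4<1/4$. Define

$$\hat\phi(T,u)=D+\frac12-\int_{D-1/2}^{D+1/2}w_0(\theta)\,d\theta.$$

The two descriptions give

$$|\hat\phi-D|\le\varepsilon_n+2\eta\le2\varepsilon_n,\qquad|\hat\phi-\phi|\le\varepsilon_0/4+2\eta\le\varepsilon_0/2.$$

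By the first estimate, $\hat\phi>1$ at $T_-$ and $\hat\phi<1$ at $T_+$. By the second, $w(\cdot+\hat\phi)\in\mathcal K$.

*The fixed point.* Let $\Pi$ be the projection onto $[T_-,T_+]$, and consider the map

$$(T,u)\mapsto\big(\Pi[T+\hat\phi-1],\ w(\cdot+\hat\phi)\big)$$

from $[T_-,T_+]\times\mathcal K$ to itself. The banks and $\tau$ are fixed, and the filters are strictly proper. Hence $w$ depends continuously on $(T,u)$, and all the profiles $w$ share a Lipschitz constant. The map is therefore continuous with relatively compact image.

Schauder's theorem gives a fixed point. The signs of $\hat\phi-1$ exclude $T=T_\pm$, so $\hat\phi=1$ and

$$u=w(\cdot+1)=Pw.$$

Thus $p_1(t)=u(t/T)$, together with the periodic responses of the filters, solves (1), (3). The states $q$ and $r_j$ lie in the simplex because they are averages of strategies. The solution is nonconstant because $u$ is a front.

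Finally, the margin in (9) shows that $|z_i-q^*|\ge cA_i(T)\ge cB^{-k}$ for at least half of each period. ∎

### F. A Single Differentiator

For the rule of [13], the failure is not confined to special initial conditions. We use two published facts.

First, in the Shapley and Jordan games, the unsmoothed best response inclusion $\dot q\in\mathrm{BR}(q)-q$ has an asymptotically stable hexagon that does not contain the equilibrium [7].

Second, attractors of such inclusions are upper semicontinuous [3]. Specifically, fix a neighborhood of the attractor. If the graph of the inclusion is enlarged by a sufficiently small amount, then solutions that start near the attractor eventually remain in that neighborhood.

*Proposition 3.1:* Consider the Shapley or Jordan game with one shared differentiator. There is $\tau_0>0$ such that, for all $0<\tau<\tau_0$, $\gamma\ge0$, and $\lambda>0$, the initial conditions that do not lead to the equilibrium have positive measure.

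*Proof:* Assume $2m\tau<1$. For $\mu=e^{\mathrm i\pi/3}$, the sum of the roots of (4) has real part

$$\frac{1+\gamma\lambda}{2m\tau}-1-\lambda.$$

If $\gamma\ge2m\tau$, this is positive. By the center-stable manifold theorem, the initial conditions that lead to the equilibrium then form a null set.

Now suppose $\gamma<2m\tau$. At each node, $\ddot r=\lambda(\dot q-\dot r)$ and $|\dot q|\le2$. If $|\dot r|\le2$ initially, this bound persists, and so $|z-q|\le4m\tau$ for all time.

Up to an exponentially small error, $\sigma(z/\tau)$ is supported on coordinates within $\sqrt\tau$ of the maximum. These are exact best responses to a point within $C\sqrt\tau$ of $q$. Thus $q$ solves an enlargement of the best response inclusion whose size tends to zero with $\tau$, uniformly in $\gamma$ and $\lambda$. For small $\tau$, no solution that starts with $q$ near the hexagon and $|\dot r|\le2$ at every node converges to the equilibrium. ∎

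## IV. Global Convergence

*Proof of Theorem 2.1, part 2):* For a large constant $\lambda$, take

$$H(s)=\sum_{j=0}^kW_j\frac{\lambda^j}{s+\lambda^j},\qquad W_j=R^{-j}-R^{-j-1}\quad(j<k),\qquad W_k=R^{-k}.$$

This is the bank (3) with $\lambda_j=\lambda^j$ and $\gamma_j=W_j(1-\lambda^{-j})$.

Given a real frequency $\omega$, choose $l\in\{0,\dots,k\}$ so that $\lambda^l$ is nearest to $|\omega|$ on a logarithmic scale. At $s=\mathrm i\omega$, the fraction $\lambda^j/(s+\lambda^j)$ has modulus at most $\lambda^{j-l+1/2}$ for $j<l$. It is within $\lambda^{-1/2}$ of 1 for $j>l$.

If $l=k$ and $\lambda$ is large, it follows that $|H(\mathrm i\omega)|\le2R^{-k}$. If $l<k$, then

$$R^lH(\mathrm i\omega)=\frac{1+\mathrm i\omega/(R\lambda^l)}{1+\mathrm i\omega/\lambda^l}+O(\lambda^{-1/2}),$$

uniformly in $k$, $l$, and $\omega$. The fraction has modulus at least $1/R$. Its argument is at most $\arcsin\frac{R-1}{R+1}$ in absolute value, and this is less than $\alpha/2$ in all four games.

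Every eigenvalue $\mu$ of $S$ satisfies $|\arg(1-\mu)|\le(\pi-\alpha)/2$ and $|1-\mu|\ge2\sin(\alpha/2)$. We can therefore fix constants $\lambda$ and $\chi\in(0,1]$ such that $\operatorname{Re}[(1-\mu)H(\mathrm i\omega)]\ge\chi|H(\mathrm i\omega)|$ whenever $l<k$. Combining the two cases gives

$$\operatorname{Re}[(1-\mu-\chi\mu)H(\mathrm i\omega)]\ge-6R^{-k}\quad\text{for all }\omega\text{ and }\mu.\tag{10}$$

Along a solution, $\tilde z=Hx+z^0$. The free response $z^0$ is linear in the initial deviation and decays exponentially. Let $\|x\|_t$ be the $L^2$ norm on $[0,t]$.

Apply Parseval's identity to $x$ truncated at time $t$. Since $S$ is normal, (2) and (10) give

$$\chi\int_0^t\langle x,S\tilde z\rangle\le-\int_0^t\langle x,(I-S-\chi S)\tilde z\rangle\le6R^{-k}\|x\|_t^2+3\|x\|_t\|z^0\|_{L^2}.\tag{11}$$

By (2), the left side is at least $\chi\tau\|x\|_t^2$. If $\chi\tau\ge12R^{-k}$, then

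$$\|x\|_{L^2}\le\frac6{\chi\tau}\|z^0\|_{L^2}.$$

The state deviations are those of stable linear filters driven by this $L^2$ input. They tend to zero and stay within a fixed multiple of the initial deviation. This is global asymptotic stability.

For the last assertion we may assume $\chi\tau<12R^{-k}$. By convexity,

$$\langle x,S\tilde z\rangle\ge\Phi(S\tilde z)-\Phi(0)\ge\sum_i\max_l\tilde z_{il}-n\tau\log m\ge c|\tilde z|-C\tau.$$

Insert this in (11), use the boundedness of $x$, divide by $t$, and let $t\to\infty$. ∎

## V. General Linear Forecasters

### A. An Order Bound

A *linear forecaster* is a stable, strictly proper, real rational function $H$ with $H(0)=1$, applied to each coordinate of the observed strategy. Its *order* is its degree. This class allows negative gains, cascades, complex poles, and unstable zeros.

The following lemma is a finite-order form of Bode's relation between phase lag and the decay of gain [4].

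*Lemma 5.1:* Let $L$ be a linear forecaster of order $N$, and let $r_0>0$. If $L(\mathrm i\omega)$ avoids the two rays $\{re^{\pm\mathrm i\pi/3}:r>r_0\}$ for all real $\omega$, then

$$N\ge\tfrac1{30}\log(1/r_0)-C.$$

*Proof:* The image of the open right half plane under $L$ is bounded, and its boundary lies in $L(\mathrm i\mathbb R)\cup\{0\}$. Each ray is connected and unbounded and misses this boundary. Hence both rays miss the image.

Put $\ell(s)=sL'(s)/L(s)$. We claim that there is $C_1$ such that $|\ell(s)|\le5/6$ whenever $s>0$ and $L(s)\ge C_1r_0$.

Otherwise, rescaling the arguments and values of a sequence of counterexamples gives holomorphic functions $f_j$ on the right half plane with $f_j(1)=1$ and $|f_j'(1)|>5/6$. They omit the two rays beyond radii that tend to zero. By the theorems of Montel and Hurwitz [5], a subsequence converges to a nonconstant $f$ that omits both open rays. Since $f$ is an open map, it also omits 0.

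Thus $f$ takes values in the sector $|\arg w|<\pi/3$, and $f^{3/2}$ maps the right half plane into itself and fixes 1. The Schwarz lemma gives $|f'(1)|\le2/3$. This contradiction proves the claim.

For $s>0$, we have $\ell(s)=\sum\pm\operatorname{Re}\frac s{s-\zeta}$, where $\zeta$ runs over the at most $2N$ zeros and poles of $L$. Each term is within

$$\tfrac32\min\{s/|\zeta|,\ |\zeta|/s\}$$

of an integer. Indeed, if the minimum is at most $1/3$, compare the fraction with 0 or 1. Otherwise the bound exceeds $1/2$ and is automatic. The integral of this bound against $ds/s$ is 3.

When $|\ell|\le5/6$, we have $|\ell|\le5\operatorname{dist}(\ell,\mathbb Z)$. We may assume $C_1r_0<1$. Let $s_1$ be the first positive solution of $L(s)=C_1r_0$. Then

$$\log\frac1{C_1r_0}\le\int_0^{s_1}|\ell(s)|\frac{ds}s\le30N.\qquad\blacksquare$$

### B. The Circle Game

In the *circle game*, two players choose complex numbers $a_1,a_2$ of modulus 1. Player $i$ receives $\operatorname{Re}(\bar a_ie^{\mathrm i\pi/6}a_{-i})$ plus $\tau$ times the entropy of its density. Each player thus wants to be $30^\circ$ ahead of the other.

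Best responses depend only on forecast means, so we study the dynamics of the means. If $z_{-i}$ is the forecast mean of the opponent, the best response has mean

$$x_i=\psi(|z_{-i}|/\tau)\,e^{\mathrm i\pi/6}\frac{z_{-i}}{|z_{-i}|},$$

with $x_i=0$ when $z_{-i}=0$. Here $\psi=I_1/I_0$ is the ratio of modified Bessel functions. It satisfies $\psi(0)=0$, $\psi'(0)=1/2$, and $0\le\psi<1$.

*Theorem 5.1:* Let $0<\tau\le1$.

1) In the circle game, suppose the players use linear forecasters of orders $N_1$ and $N_2$. If there is no nonconstant periodic solution, then
$$N_1+N_2\ge\tfrac1{15}\log(1/\tau)-C.$$
A shared bank of size $\log_{3/2}(1/\tau)+O(1)$ gives global asymptotic stability, and a single differentiator gives local stability.

2) In the Shapley or Jordan game, suppose a shared linear forecaster of order $N$ makes the linearization asymptotically stable at every smoothing level $\tau'\ge\tau$. Then
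$$N\ge\tfrac1{30}\log(1/\tau)-C.$$

*Proof:* For 1), let $H_i$ be the forecaster applied to player $i$, and put $L=H_1H_2$. Suppose $L(\mathrm i\omega)=re^{-\mathrm i\pi/3}$ with $r>4\tau^2$. Then $\omega\ne0$. The map

$$X\mapsto\psi\Big(\frac{|H_2(\mathrm i\omega)|}\tau\,\psi\Big(\frac{|H_1(\mathrm i\omega)|}\tau X\Big)\Big)$$

vanishes at 0, has slope $r/(4\tau^2)>1$ there, and takes values below 1. It therefore has a fixed point $X\in(0,1)$.

The signal $x_1=Xe^{\mathrm i\omega t}$ returns around the loop with the same amplitude and phase, and so gives a periodic solution. The conjugate ray is handled by replacing $\omega$ with $-\omega$. Lemma 5.1, with $r_0=4\tau^2$, now yields the lower bound.

For the upper bound, the best responses have the form $x=\nabla\Phi(Sz)$ with

$$S(z_1,z_2)=e^{\mathrm i\pi/6}(z_2,z_1),\qquad\Phi(y)=\tau\sum_i\log I_0(|y_i|/\tau).$$

The inequalities (2) hold, and the eigenvalues of $S$ as a real map are $\pm e^{\pm\mathrm i\pi/6}$. The stability proof of Section IV applies with $\alpha=\pi/6$ and $R=3/2$. The local statement follows from (4) with $m=2$.

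For 2), an equality $H(\mathrm i\omega)=m\tau'e^{\pm\mathrm i\pi/3}$ would give the linearization at level $\tau'$ an eigenvalue on the imaginary axis. Hence Lemma 5.1 applies to $H$ with $r_0=m\tau$. ∎

Part 2) is a quantitative counterpart, for FP with a shared forecaster, of the rescaling obstruction in [15]. The bank of Section IV works at all $\tau'\ge\tau$. Its order is therefore optimal up to a constant factor among all shared linear forecasters with that property.

## VI. Concluding Remarks

In the Shapley and Jordan games, no shared bank of bounded size can turn the local convergence of [13] into global convergence as $\tau\to0$. Each added differentiator extends the admissible range of $\tau$ by a constant factor, and no tuning achieves more than geometric improvement.

Three questions remain. First, for $k\ge2$ we have not determined whether the periodic orbits are attracting. The lower bound thus concerns convergence from every initial condition, rather than from almost every one. Second, the bases of the logarithms in Theorem 2.1 do not match. Third, for a finite game at a single value of $\tau$, our lower bound covers parallel banks with nonnegative gains. We proved it for arbitrary linear forecasters only in the circle game, or over a range of smoothing levels. The results place no restriction on nonlinear forecasters or on derivative action gradient play.
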